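# SHARP AND HEAD-UNIFORM LAWS FOR THE ROBUST CAPACITY OF ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust alternating capacity counts the threshold transitions that one attention layer can make along an affine query path when every label must survive independent head gains in $[1-\delta,1+\delta]$. For $H$ heads and $D=\log(1/\delta)$, earlier work found the order $HD/\delta$, with a gap of at least a factor of two between the bounds. We prove that the capacity is $\frac{H}{2\delta}(D+O(1))$ for every $H\ge2$ other than $3$, with an absolute error constant. For odd $H\ge5$, scalar outputs cannot attain this value. We then bound the product of score slope and path length by $x$, and determine the Euclidean capacity up to absolute constants for all $H\ge2$ and all $x\ge\max\{1,D/H\}$. Earlier matching laws in this range required $H\le D$, or bounded $H$ at high scores. The new law contains a regime in which further heads no longer raise the order of capacity.

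## 1 INTRODUCTION

*An excursion above the threshold needs one group of heads to raise the response and a different group to lower it.* Charging both groups gives the sharp leading constant of robust decision capacity. A second argument, which charges each head only where it varies, gives the dependence on the score budget for any number of heads.

Anonymous (2026), cited below as [A], introduced the capacity $\mathcal C(H,\delta)$. With $D=\log(1/\delta)$, the main theorem of [A] gives
$$\lfloor H/2\rfloor\Big(\frac D\delta-O(1)\Big)\le \mathcal C(H,\delta)\le \frac H\delta\big(D+\log D+O(1)\big).$$
The leading constant was known only for two heads with scalar outputs. We prove
$$\mathcal C(H,\delta)=\frac{H}{2\delta}\big(D+O(1)\big)\qquad(H\ge2,\ H\ne3).$$
This halves the upper bound, removes its $\log D$ term, and raises the lower bound for odd $H\ge5$.

Now let the relative score slopes be at most $B$ on a path of length $L$, and put $x=BL$. For Euclidean outputs and small $\delta$, [A] settles the range $x\le\max\{1,D/H\}$. Above that range, its matching laws need either $H\le D$ and $x\le HD$, or a bound on $H$ that enters the constants. We remove both restrictions. As $x$ grows, the capacity passes through the orders
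$$xD,\qquad \sqrt{HxD},\qquad HG\log\frac{eD}{\delta G},\qquad \frac{HD}{\delta},$$
where $G=\log(ex/(HD))$ until it reaches $D/\delta$. The first regime appears when $H>D$.

The appendices prove all our results without assuming any theorem of [A]. Section 5 identifies the techniques we borrow.

## 2 Source Responses and Robust Capacity

We use the model of [A]. The query moves affinely with a real parameter $z$, so every score is affine in $z$. The weight that head $h$ gives to a designated source token is
$$w_h(z)=\frac1{Q_h(z)},\qquad Q_h(z)=\sum_j c_{hj}e^{\lambda_{hj}z},\quad c_{hj}>0,$$
where $\lambda_{hj}$ is the score slope of token $j$ minus that of the source. With head gains $t\in[1-\delta,1+\delta]^H$, a change in the source value reaches the output through
$$y_t(z)=\sum_{h=1}^H t_hw_h(z)B_h .$$
The $B_h$ are fixed linear maps, measured in operator norm. We write $y$ for the response with all gains equal to one.

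**Definition 1** ([A]). *Given $\varepsilon>0$, a point $z$ is* active *if $\|y_t(z)\|>\varepsilon$ for all gains, and* inactive *if $\|y_t(z)\|\le\varepsilon$ for all gains. Points $z_0<\dots<z_K$ with alternating labels are* witnesses *of $K$ transitions.*

The supremum of $K$ over finite $H$-head layers, thresholds and witnesses is $\mathcal C(H,\delta)$. Restricting to scalar $B_h$ defines $\mathcal C^{\rm sc}(H,\delta)$. Restricting to Euclidean vectors $B_h$, slopes $|\lambda_{hj}|\le B$ and path length $L$ defines $\mathcal C^{\rm Euc}_x(H,\delta)$, which depends on $B,L$ only through $x=BL$.

Throughout, $0<\delta\le1/8$, and $\varepsilon=1$ unless stated otherwise. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute.

The *amplitude* $a_h=\|B_h\|w_h$ is unimodal because $\log Q_h$ is convex. At an inactive point $q$, subtracting the responses with gains $1\pm\delta s_h$ gives
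$$\Big\|\sum_h s_hw_h(q)B_h\Big\|\le\frac1\delta\quad\text{for all }s\in[-1,1]^H,\qquad\text{and so }a_h(q)\le\frac1\delta. \tag{1}$$

## 3 The Leading Constant with Unrestricted Scores

**Theorem 2** (Sharp unrestricted capacity). *For every $H\ge1$, and every norm on the finite-dimensional space containing the $B_h$, the number of transitions satisfies*
$$K\le\frac{H}{2\delta}(D+7). \tag{2}$$
*For every $H\ge2$ with $H\ne3$,*
$$\mathcal C(H,\delta)\ge\frac{H}{2\delta}\big(D-O(1)\big). \tag{3}$$
*The lower bound uses scalars for even $H$ and diagonal $4\times4$ matrices for odd $H$.*

**Charging a whole excursion.** Take an active witness and its two inactive neighbours. With at most $H$ exceptions, every head is monotone across these three points. Project the response onto a functional that certifies activity. Each head then helps either the rise or the fall, but not both. If the two groups carry fractions $\sigma$ and $1-\sigma$ of the projected amplitude, their logarithmic variations add up to roughly $2\delta/\sigma+2\delta/(1-\sigma)\ge8\delta$ or more. The total variation available is about $2HD$, and each excursion gives two transitions.

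**Using an odd head.** Pairing the heads leaves one unused when $H$ is odd. We let three heads act cyclically, in the pairs $(0,1),(1,2),(2,0)$, with one output coordinate for each pair. All three coordinates must stay near the threshold. A separate pair of heads supplies this offset while its own amplitudes are still small, which is why the construction needs five heads.

One output coordinate does not suffice:

**Proposition 3** (Scalar outputs). *For $H\ge2$,*
$$\mathcal C^{\rm sc}(H,\delta)=\lfloor H/2\rfloor\frac D\delta+O\Big(\frac{H^2}\delta\Big).$$

For five heads, the coefficient of $D/\delta$ is therefore $5/2$ in general and $2$ for scalars. For three heads with general outputs, we show only that it lies between $1$ and $3/2$. Appendix B contains the proofs.

## 4 A Score Law Uniform in the Head Count

**Theorem 4** (Uniform score–head capacity). *Let $H\ge2$, $0<\delta\le1/8$ and $x\ge\max\{1,D/H\}$. For $x\ge HD$, put $G=\min\{\log(ex/(HD)),\,D/\delta\}$. Then*
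$$\mathcal C^{\rm Euc}_x(H,\delta)\asymp
\begin{cases}
xD,& x\le H/D,\\[2pt]
\sqrt{HxD},& H/D\le x\le HD,\\[2pt]
HG\log\dfrac{eD}{\delta G},& x\ge HD.
\end{cases} \tag{4}$$
*The constants do not depend on $H$, $x$, $\delta$ or the output dimension. Scalar outputs attain the lower bounds.*

Each resource thus has a saturation point. Heads beyond $H\asymp xD$ improve capacity by at most a constant factor. The unrestricted order $HD/\delta$ is reached when $\log(ex/(HD))\asymp D/\delta$.

**Upper bounds without losses in $H$.** On a short interval we count the zeros of the response after clearing denominators. Bounding the numerator by (1) makes the relative margin independent of $H$. On a long path, the main difficulty is that many individually small heads can have a large sum. We freeze these heads at constant values, which is accurate after cutting the path at only $O(H)$ points. All resulting pieces then draw on one variation budget of size $O(HD)$. Appendix C gives the argument.

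**Constructions that may overlap.** The localization in [A] suppresses each group of heads by a power of $\delta$ outside its own interval. This costs score budget of order $D$ per group, which is too much when $H\gg x$. Each of our groups instead produces approximately
$$\frac{T_{mn}(\tanh(z/\ell))}{A(z)}$$
on the whole real line, where $T_{mn}$ is a Chebyshev polynomial and $A$ grows exponentially. The numerator is bounded everywhere. Groups can therefore be placed $O(\ell)$ apart, even though their individual heads are huge on one another's intervals. Appendix D proves the first two lower bounds in this way, and Appendix E proves the third.

## 5 Related Work

**Robust capacity.** The closest work is [A], and several of our tools come from it. For unrestricted scores, these are the separating functional, the logarithmic potential, monotone head pairs and the interpolation in Lemma S3. For the score law, they are the tilted zero count, local polynomial approximation on a geometric partition, Chebyshev amplification, and a Mellin construction with a squared baseline term. The $O(xD)$ upper bound also follows from the low-score estimate of [A] by subdivision, and our Appendix E simplifies and replicates its two-head construction. The new steps are the two-group charge, the cyclic triple, the scalar upper bound for general $H$, the head-uniform summation and the overlapping groups.

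**Head counts for Boolean functions.** Hsu (2026) and Rajaraman et al. (2026) obtain head lower bounds for parity by treating attention as a rational function. Those bounds concern exact signs on the Boolean cube. Here the denominators may have arbitrarily many terms, so the bounds must come from the gain margin.

**Oscillation of positive mixtures.** Gao et al. (2010) bound the entropy of Laplace transforms by Taylor expansion on dyadic blocks. Dytso et al. (2019) count zeros of Gaussian convolutions by complex analysis, and Kashyap & Krishnapur (2020) construct Gaussian mixtures with many modes. Our local estimates and constructions are in the same tradition. The scale $\exp(O(m^2/\ell))$ in Lemma S5 is familiar from the inequality of Coppersmith & Rivlin (1992).

## 6 Conclusion

Unless $H\in\{1,3\}$, each head contributes $(D+O(1))/(2\delta)$ robust transitions to an optimal layer. Theorem 4 and the low-score results of [A] together give the order of Euclidean capacity for all $H\ge2$ and all score budgets once $\delta$ is small. The leading constant for three heads with general outputs remains open.

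### AI USE STATEMENT

An AI system produced the results and the text. The proofs have not been machine-checked.

### REPRODUCIBILITY STATEMENT

Appendix A converts our constructions into finite attention layers. Appendix B proves Theorem 2 and Proposition 3. Appendices C–E prove Theorem 4. No numerical experiments are used.

## A Finite Realization and Rescaling

Multiplying all $B_h$ by a number slightly below one makes every witness inequality strict. The labels then survive sufficiently small changes in the weights. We also use that alternating sequences on disjoint intervals can be joined without losing transitions, by deleting repeated labels.

**Lemma S1** (Realization, after [A]). *Let $Q_h(z)=\int e^{\lambda z}\,d\mu_h(\lambda)$, where the $\mu_h$ are nonzero finite positive measures on $[-B,B]$. Witnesses for $\sum_h t_hB_h/Q_h$ are also witnesses for a finite $H$-head layer whose relative slopes lie in $[-B,B]$ and whose head maps are positive multiples of the $B_h$.*

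*Proof.* Make the inequalities strict and approximate each $\mu_h$ by a finitely supported measure. Use one token for each atom of each head, a source token and a final query token. In head $h$, give its own atom $\lambda$ the score $\lambda z+\log\mu_h(\{\lambda\})$, and give all other tokens the score $\log\zeta$. The source weight is $\zeta/(Q_h+O(\zeta))$, so the head map $B_h/\zeta$ works for small $\zeta$.

These scores are scaled dot products: use one-hot token identities, the projected query $(z,1)$, and keys proportional to (slope, intercept). Store the source value in extra coordinates that keys and queries ignore. □

**Lemma S2.** *For $x\ge1$ and integers $k\ge1$, $\mathcal C^{\rm Euc}_{kx}\le2k\,\mathcal C^{\rm Euc}_x$.*

*Proof.* Cutting the path into $k$ parts gives $\mathcal C^{\rm Euc}_{kx}\le k\,\mathcal C^{\rm Euc}_x+k$. The weight $e^z$ on $[0,1]$ shows that $\mathcal C^{\rm Euc}_x\ge1$, because $e>(1+\delta)/(1-\delta)$. □

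Our constructions may therefore exceed the score budget by a constant factor.

## B Proofs for Unrestricted Scores

**Upper bound.** Fix a maximizer $m_h$ of $w_h$ on $[z_0,z_K]$. An *excursion* consists of three consecutive witnesses $q_-<p<q_+$ with $p$ active. Call it *regular* if $(q_-,q_+)$ contains no $m_h$. If there are $R$ regular excursions, then
$$K\le2R+2H+2. \tag{5}$$

Fix a regular excursion. The compact convex set $\{y_t(p)\}_t$ misses the closed unit ball. Hence some functional $\psi$ of norm one satisfies $\psi(y_t(p))>1$ for all gains. Put
$$f_h=\psi(B_h)w_h,\qquad u_h=|f_h|,\qquad S=\sum_hu_h(p).$$
Choosing extreme gains gives
$$\sum_hf_h(p)-\delta S>1\ge\sum_hf_h(q_\pm)+\delta\sum_hu_h(q_\pm). \tag{6}$$
In particular, $S>1$.

Call head $h$ *rising* if $m_h\ge q_+$, and *falling* otherwise. Let $U$ contain the rising heads with $\psi(B_h)\ge0$ and the falling heads with $\psi(B_h)<0$. Let $V$ contain the rest. On $[q_-,q_+]$, $f_h$ is nondecreasing for $h\in U$ and nonincreasing for $h\in V$. Define
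$$d_h=|u_h(p)-u_h(q_-)|\quad(h\in U),\qquad d_h=|u_h(p)-u_h(q_+)|\quad(h\in V).$$
Write $X=\sum_Ud_h$ and $X'=\sum_V|u_h(p)-u_h(q_-)|$. Then (6) at $q_-$ gives $X-X'>\delta(2S-X-X')$, so $(1+\delta)X>2\delta S$. The argument at $q_+$ is symmetric. Thus
$$\sum_{h\in U}d_h>\kappa S,\qquad \sum_{h\in V}d_h>\kappa S,\qquad \kappa=\frac{2\delta}{1+\delta}. \tag{7}$$

Let $\Phi(a)=\int_0^a ds/\max\{s,1/3\}$. Charge head $h$ the amount $|\Phi(a_h(q_+))-\Phi(a_h(q_-))|$. By (1) and unimodality, the total charge over all heads and excursions is at most
$$2H\,\Phi(1/\delta)=2H(D+1+\log3). \tag{8}$$

The quantity $|\Phi(cu)-\Phi(cu')|$ is nondecreasing in $c\ge0$, and $|\psi(B_h)|\le\|B_h\|$. Replacing $a_h$ by $u_h$ therefore cannot increase a charge. Put $\sigma=\sum_Uu_h(p)/S$. Since $S>1$, each $h\in U$ is charged at least $d_h/(S\max\{\sigma,1/3\}+X)$. Summing over $U$, treating $V$ likewise and using (7), the excursion costs at least
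$$\frac{\kappa}{\max\{\sigma,1/3\}+\kappa}+\frac{\kappa}{\max\{1-\sigma,1/3\}+\kappa}\ge\frac{4\kappa}{1+3\kappa}=\frac{8\delta}{1+7\delta}.$$
Indeed, for $1/3\le\sigma\le2/3$ the left side is at least $4\kappa/(1+2\kappa)$ by convexity. Otherwise one term equals $3\kappa/(1+3\kappa)$ and the other is at least $\kappa/(1+\kappa)$.

Now (5) and (8) give
$$K\le\frac H{2\delta}(1+7\delta)(D+2.1)+2H+2.$$
For $\delta\le1/8$ we have $7\delta(D+2.1)<3.7$ and $2H+2\le H/(2\delta)$. This proves (2).

**Prescribing monotone weights.** The lower bound uses the interpolation device of [A].

**Lemma S3.** *Take positive sequences $u_h(0)\le\dots\le u_h(n)$, a bounded open interval $I$, and $\eta>0$. There are positive exponential sums $Q_h$ and points $z_{-n}<\dots<z_n$ in $I$ such that $|1/Q_h(z_i)-u_h(n-|i|)|<\eta$, and $1/Q_h<\eta$ outside $I$.*

*Proof.* Assume $I=(-2,2)$. Put $b_{hj}=1/u_h(n-j)-1/u_h(n-j+1)\ge0$ and
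$$Q_h(z)=\frac1{u_h(n)}+\sum_{\pm}\Big(e^{M(\pm z-3/2)}+\sum_{j=1}^nb_{hj}e^{M^j(\pm z-1)}\Big).$$
Take $z_0=0$ and $z_{\pm i}=\pm(1-M^{-i-1/2})$ for $i\ge1$. As $M\to\infty$,
$$Q_h(z_{\pm i})\to \frac1{u_h(n)}+\sum_{j\le i}b_{hj}=\frac1{u_h(n-i)}.$$
Outside $I$ we have $Q_h\ge e^{M/2}$. □

A nondecreasing list of weight vectors with $n$ excursions can thus be run forwards and backwards, giving $4n$ transitions. For the lower bound, put $\rho=(1+\delta)/(1-\delta)\le9/7$ and rescale so that the gains range over $[1,\rho]$. Note that $\log\rho=2\delta+O(\delta^3)$. We may assume that $\delta$ is small, since (3) is otherwise trivial.

**A pair.** With weights $(u,v)$, the response $b=t_1u-t_2v$ ranges over $[u-\rho v,\ \rho u-v]$. Set
$$u_i=\rho^{2i},\qquad v_i=\rho^{2i+1}-1.$$
At $(u_i,v_i)$ the range is $[\rho-(\rho^2-1)\rho^{2i},\,1]$, which is inactive as long as $(\rho-1)\rho^{2i}\le1$. At $(u_{i+1},v_i)$ we have $b\ge\rho$, which is active. The pair gives $(D+O(1))/(4\delta)$ excursions, hence $(D+O(1))/\delta$ transitions. In its initial state $(u_0,v_0)$,
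$$1-\rho(\rho-1)\le b\le1. \tag{9}$$

**A cyclic triple.** Put $\theta=\rho^{2/3}$, $\lambda=\rho\theta$ and $\mu=1+\rho-\lambda\in(0,1)$. Let $b$ now denote the summed response of all pairs. Take three more heads with weights $W_j-1$ and gains $t_j$, indexed by $j\in\mathbb Z/3$. The output is the diagonal matrix with entries $b$ and
$$Y_j=\mu b+t_j(W_j-1)-\lambda t_{j+1}(W_{j+1}-1),\qquad j\in\mathbb Z/3.$$
When the three weights vanish, its norm is $|b|$. When (9) holds, choosing extreme gains gives
$$\rho+W_j-\lambda\rho W_{j+1}\le Y_j\le1+\rho W_j-\lambda W_{j+1}. \tag{10}$$
The left inequality uses $\mu-\rho(\rho-1)-1+\lambda\rho=\rho+(\lambda-\rho)(\rho-1)\ge\rho$.

At stage $i\ge0$, with $j=i\bmod3$, set
$$(W_j,W_{j+1},W_{j+2})=2\theta^{2i}(\theta,1,\theta^2).$$
Each ratio $W_l/W_{l+1}$ is $\theta$ or $\theta^{-2}$, and $\lambda\rho=\theta^4$. So (10) gives $\rho-(\rho^4-1)W_l\le Y_l\le1$ for all $l$. The stage is therefore inactive as long as $2\theta^{2i+2}(\rho^4-1)\le1$.

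Multiply $W_j$ by $\theta^3$. Then $W_j=\lambda\rho W_{j+1}$, so $Y_j\ge\rho$ and the state is active. Next multiply $W_{j+1}$ by $\theta^3$. The result is exactly stage $i+1$. The triple gives $3(D+O(1))/(8\delta)$ excursions, hence $3(D+O(1))/(2\delta)$ transitions.

**Assembly.** Use $H/2$ pairs for even $H$. Use $(H-3)/2$ pairs and the triple for odd $H\ge5$. Ideally, all other weights vanish while a group runs, except that the leftmost pair stays at $(u_0,v_0)$ while the triple runs. After making the inequalities strict, choose $\eta$ so that weight errors of $2\eta$ preserve all labels.

Apply Lemma S3 to the pairs on disjoint intervals. By continuity, there is an interval just left of the very first witness on which the leftmost pair is within $2\eta$ of $(u_0,v_0)$. Apply Lemma S3 to the triple on that interval. Adding the counts and applying Lemma S1 proves (3). □

**Proof of Proposition 3.** The pairs give the lower bound. For the upper bound, discard zero heads and change the overall sign so that at most $\lfloor H/2\rfloor$ heads have $B_h<0$. Consider a regular excursion. Here $\psi=\pm1$, so $u_h=a_h$.

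Put $\Delta=\sum_h|a_h(q_+)-a_h(q_-)|$. If $\Delta>S/D$, the charge is at least $\Delta/(S+\Delta)>1/(D+1)$. By (8), there are $O(HD^2)=O(H/\delta)$ such excursions. Assume from now on that $\Delta\le S/D$.

Let $g$ be a positive head with the largest amplitude at $p$ among positive heads. Let $Z\in\{U,V\}$ be the class that does not contain $g$. By (7),
$$\sum_{h\in Z}\min\{d_h/S,1\}\ge\kappa. \tag{11}$$
We sum the left side over excursions, one head at a time.

*Negative heads.* Since $|y(q_\pm)|\le1$, we have $2a_h(q_\pm)-1\le\sum_ja_j(q_\pm)\le(1+1/D)S$. With $\Lambda(a)=\int_0^ads/\max\{2s-1,1\}$, this gives
$$d_h/S\le(1+1/D)\,|\Lambda(a_h(q_+))-\Lambda(a_h(q_-))|.$$
Each negative head thus contributes at most $2(1+1/D)\Lambda(1/\delta)=D+O(1)$ in total.

*Positive heads.* If $h\in Z$ is positive, one of $h,g$ is rising and the other is falling. So $[q_-,q_+]$ lies between $m_h$ and $m_g$, where $r_{hg}=\min\{a_h/a_g,2\}$ is monotone. Because $a_h(p)\le a_g(p)\le S$, this function changes by at least $\min\{d_h/S,1\}$ during the excursion. Each ordered pair $(h,g)$ contributes at most $2$ in total.

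By (11), the number of remaining excursions is at most $\big(\lfloor H/2\rfloor(D+O(1))+2H^2\big)/\kappa$. Now apply (5). □

## C Upper Bounds under a Score Budget

Rescale so that the slopes lie in $[-1,1]$ and the path is $[0,x]$. Each $\phi_h=\log Q_h$ is convex on $\mathbb R$, with $|\phi_h'|\le1$ and $\int_{\mathbb R}\phi_h''\le2$.

For a closed interval $J$ of length $\ell$, let $J^*$ be the concentric interval of length $5\ell$. Let $v_h$ be the oscillation of $\phi_h$ on $J^*$, and put $v=\max_hv_h$ and $V(J)=\sum_hv_h$. Let $K(J)$ count the transitions with both witnesses in $J$. A partition of the path into $M$ cells gives $K\le M+\sum_JK(J)$.

**Lemma S4** (Local counts). *With constants independent of $H$:*

1. $K(J)\lesssim D+\ell+\ell\sum_h\int_{J^*}\phi_h''$;
2. $K(J)\lesssim D+V(J)$;
3. $K(J)\lesssim\log(2+v/\delta)$ *if $v\le1/8$.*

*Proof.* We may assume that $J$ contains an inactive witness $p$. Define the entire functions
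$$Q=\prod_hQ_h,\qquad N=\sum_hB_h\prod_{j\ne h}Q_j,\qquad F=\sum_iN_i^2-Q^2,$$
where the $N_i$ are the coordinates of $N$. On the real line, $F=Q^2(\|y\|^2-1)$. It is positive at active points. At inactive points $\|y\|\le1/(1+\delta)$, so $F\le-\delta Q^2$.

Let $|\zeta-p|\le2\ell$ and $s=\operatorname{Re}\zeta$. Since $|Q_j(\zeta)|\le Q_j(s)$,
$$N(\zeta)=Q(s)\sum_hc_hw_h(p)B_h,\qquad |c_h|\le w_h(s)/w_h(p)\le e^v.$$
Applying (1) to the real and imaginary parts gives $|F(\zeta)|\le3e^{2v}\delta^{-2}Q(s)^2$.

On $[p-2\ell,p+2\ell]$, the convex function $\phi_h$ exceeds its tangent at $p$ by at most
$$\Delta_h=\phi_h(p+2\ell)+\phi_h(p-2\ell)-2\phi_h(p)\le\min\Big\{2v_h,\ 2\ell\int_{J^*}\phi_h''\Big\}.$$
Hence $f(\zeta)=F(\zeta)\exp\big(-2(\zeta-p)\sum_h\phi_h'(p)\big)$ satisfies
$$\log|f(\zeta)/f(p)|\le\log3+3D+2v+2\sum_h\Delta_h .$$
By Jensen's formula, the number of zeros in $|\zeta-p|\le\ell$ is at most the right side divided by $\log2$. Each transition in $J$ supplies a distinct zero. Since $v\le\min\{5\ell,V(J)\}$, parts 1 and 2 follow.

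For part 3, let $c$ be the centre of $J$. Write $Q_h(c+\zeta)/Q_h(c)=\mathbb E e^{\lambda\zeta}$ for a probability law on the slopes. Convexity gives $\ell|\mathbb E\lambda|\le v$, and also $\mathbb E\cosh(\lambda\ell)\le e^v$. Using $|e^u-1-u|\le2(\cosh|u|-1)$, we get
$$|\mathbb E e^{\lambda\zeta}-1|\le v+2(e^v-1)\le4v\le\tfrac12\qquad(|\zeta|\le\ell).$$
So $w_h(c+\zeta)/w_h(c)-1$ is analytic and bounded by $8v$ on this disk. By Cauchy's estimates, the Taylor polynomial $P_h$ of $w_h$ of degree $n$ has relative error at most $10v\,2^{-n}$ on $J$.

Take $n=\lceil\log_2(1+10v/\delta)\rceil$. At each point of $J$, the vector $\sum_hP_hB_h$ is then a response with admissible gains. For small $\eta>0$, the polynomial $\|\sum_hP_hB_h\|^2-1-\eta$ alternates in sign at the witnesses in $J$. Thus $K(J)\le2n$. □

**The first two regimes.** Cells of length at most $1/40$ and part 3 give $K\lesssim xD$.

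Next use $n$ equal cells. Their enlargements cover almost every point at most five times, so part 1 gives $K\lesssim nD+x+Hx/n$. For $D/H\le x\le HD$, the choice $n=\lceil\sqrt{Hx/D}\rceil$ yields $K\lesssim\sqrt{HxD}$.

**The third regime.** If $G=D/\delta$, use (2). Otherwise $G=\log(ex/(HD))\ge1$, and we proceed in four steps.

*Step 1: freezing small heads.* Cut $[0,x]$ at the endpoints of the intervals $\{a_h>\delta/8\}$ and $\{a_h>1/\delta\}$. The variations of the continuous functions $\min\{a_h,\delta/8\}$ sum to at most $2H\cdot\delta/8$. With at most $2H$ further cuts, they sum to at most $\delta/8$ on each piece. There are at most $7H$ pieces.

If some $a_h>1/\delta$ inside a piece, then by (1) the piece has no interior inactive witness and contains at most two transitions. On any other piece, each head is either *small*, meaning $a_h\le\delta/8$ throughout, or satisfies $\delta/8\le a_h\le1/\delta$ throughout.

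Replace each small head's weight by its value at the left end of the piece. This changes every $y_t$ by at most $\delta/4$. The resulting *frozen* system has the same labels at tolerance $\delta/3$. To see this, let $t\in[1-\delta/3,1+\delta/3]^H$. The gains $(1\pm\delta/3)t$ are admissible for the original system. So the original $\|y_t\|$ is at most $(1+\delta/3)^{-1}\le1-\delta/4$ at inactive witnesses, and exceeds $1+\delta/3$ at active ones.

*Step 2: cells.* A piece $I$ with $|I|\le2D$ is a single *end cell*. Cut a longer piece at its midpoint and at the distances $D(5/4)^i<|I|/2$, $i\ge0$, from each endpoint. This gives two end cells of length $D$ and a family of *inner cells*.

For an inner cell starting at distance $s$ from the nearer endpoint, $J^*$ lies at distances in $[s/2,7s/4]$ from that endpoint. Hence $J^*\subset I$, and these enlargements overlap at most $12$ times. Each piece has $O(\log(e+|I|/D))$ cells. By concavity, the total number of cells is at most some integer $M\asymp HG$.

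*Step 3: end cells.* There are $O(H)$ end cells. Those with $z\in J^*$ have disjoint interiors and lie in $[z-6D,z+6D]$, so $\sum_J|J|\mathbf 1_{J^*}\le12D$. Part 1 of Lemma S4, applied to the original system, bounds their total contribution by $O(HD)$.

*Step 4: inner cells.* Here we use the frozen systems, in which small heads have $v_h=0$. For each other head, $v_h$ is the oscillation on $J^*$ of $\log a_h$ clipped to $[\log(\delta/8),\log(1/\delta)]$. This clipped function has variation at most $6D$ on the whole path. Therefore
$$\sum_{J\text{ inner}}V(J)\le72HD .$$
There are $O(H\min\{G,D\})$ inner cells with $V(J)>1/8$. By part 2, they contribute $O(HD\min\{G,D\})$. By part 3 and concavity, the other inner cells contribute
$$O\Big(M\log\Big(2+\frac{HD}{\delta M}\Big)\Big)=O\Big(HG\log\frac{eD}{\delta G}\Big).$$

Finally, $D\min\{G,D\}\le G\log(eD/(\delta G))$. This is immediate for $G\le D$, and the right side increases on $D\le G\le D/\delta$. All upper bounds in (4) follow. □

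## D Overlapping Constructions

**Bounded precision.** If $D<800$, the right side of (4) is $O(\min\{x,H\})$. Take $N=\lfloor\min\{x,H\}\rfloor$ heads with weights $1/\cosh(z-8i)$, $1\le i\le N$, and head maps $1$. At threshold $1/2$, the points $8i$ are active and the points $8i\pm4$ are inactive. Lemmas S1 and S2 then give all three lower bounds. Here and in Appendix E, we may thus assume $D\ge800$.

**A Chebyshev polynomial inside a positive denominator.** For positive integers $m,\nu$, put
$$\ell=m(\nu+1),\qquad s=z/\ell,\qquad A(z)=\big(\cosh s\,\cosh^{2\nu}(s/2)\big)^m,\qquad r(z)=T_m(\tanh s).$$
On the whole real line,
$$|r|\le1,\qquad \max\{1,e^{|z|-2\ell}\}\le A(z)\le e^{|z|}. \tag{12}$$

**Lemma S5.** *For $|c|\le e^{-6m/\nu}$, the function $A(1-cr)$ is an exponential sum in $z$ with nonnegative coefficients and slopes in $[-1,1]$.*

*Proof.* Write $R(s)=\cosh^{2\nu}(s/2)=\sum_jR_je^{js}$, where $R_j=4^{-\nu}\binom{2\nu}{\nu+j}$. The functions $R\cosh s$ and $E=R\,(\sinh s+i)$ have coefficients
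$$A_j=\tfrac12(R_{j-1}+R_{j+1}),\qquad E_j=\tfrac12(R_{j-1}-R_{j+1})+iR_j .$$
For $0\le j\le\nu$, we have $R_j\le2A_j(\nu+1-j)/(\nu+j)$. Hence
$$|E_j|^2-A_j^2=R_j^2-R_{j-1}R_{j+1}=\frac{(2\nu+1)R_j^2}{(\nu+1)^2-j^2}\le\frac{4(2\nu+1)}{\nu^2}A_j^2\le\frac{12}\nu A_j^2 .$$
Negative $j$ is symmetric, and $|E_j|=A_j$ for $|j|>\nu$. So $|E_j|\le e^{6/\nu}A_j$ for every $j$.

Taking $m$th powers, each coefficient of $E^m$ has modulus at most $e^{6m/\nu}$ times the corresponding coefficient of $A$. The number $E/(R\cosh s)=\tanh s+i/\cosh s$ has modulus one, so $\operatorname{Re}E^m=Ar$. All exponents in $s$ lie in $[-\ell,\ell]$. □

**Amplification with small uniform error.** Fix $n\ge1$. Put $k=2n-1$, $c=e^{-6m/\nu}/400$, and $c_j=cj/k$ for $0\le j\le k$. Let $L_j(X)$ be the Lagrange basis for these nodes. Write $T_n(r)=\sum_i\tau_ir^i$; the Chebyshev recurrence gives $\sum_i|\tau_i|\le3^n$. Define
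$$\beta_j=\sum_i\tau_i\,[X^i]L_j,\qquad\text{so that}\qquad\sum_j\beta_jc_j^{\,i}=\tau_i\quad(0\le i\le k).$$
The absolute coefficients of $L_j(cX)$ sum to at most $2^kk^k/(j!(k-j)!)$. Therefore
$$\sum_j|\beta_j|\le(3/c)^n(4e)^{2n-1}\le\tfrac1{10}(400/c)^n .$$

By Lemma S5,
$$g=\sum_{j=0}^k\frac{\beta_j}{A(1-c_jr)}$$
is a response of $2n$ heads. Expand each fraction as a geometric series in $r$. The terms of degree at most $k$ give $T_n(r)/A$, so on all of $\mathbb R$,
$$|Ag-T_{mn}(\tanh s)|\le\frac{c^{2n}}{1-c}\sum_j|\beta_j|\le\frac19 . \tag{13}$$
The amplitudes of these heads sum to at most $(400/c)^n/A\le e^{12n+6mn/\nu}/A$.

**Overlapping copies.** Let $y(z)=\sum_{i=1}^Ng(z-8\ell i)$, and call $|z-8\ell i|\le\ell$ the $i$th *core*. On this core, (12) and $\ell\ge2$ give
$$\frac1{A(z-8\ell i)}\ge e^{-\ell},\qquad\sum_{j\ne i}\frac1{A(z-8\ell j)}\le3e^{-5\ell}\le\frac{e^{-\ell}}{100}.$$
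As $s$ ranges over $[-1,1]$, the angle $\arccos\tanh s$ covers $[\pi/4,3\pi/4]$. Each core thus contains at least $\lfloor mn/2\rfloor$ consecutive points where its Chebyshev factor equals $\pm1$. By (13), $y$ alternates in sign at these points, with $|y|>\frac34e^{-\ell}$. It has a zero between any two consecutive ones.

On the cores, gains change $y$ by at most $2\delta e^{12n+6mn/\nu}$. This is below $\frac14e^{-\ell}$ provided that
$$\ell+12n+6mn/\nu+3\le D. \tag{14}$$
At threshold $\frac12e^{-\ell}$, the selected points are then active and the zeros are inactive. We obtain at least $N(mn-3)$ transitions from $2nN$ heads, with score product at most $8\ell N$.

**Choice of parameters.** Suppose that $\max\{1,D/H\}\le x\le HD$. Put
$$d=D/30,\qquad x'=\min\{x,Hd/2\}\ge x/60,\qquad H'=\min\{H/2,\,x'd\}.$$
Then $H',x'\ge1$, $H'x'\ge d$, $H'\le x'd$ and $x'\le H'd$. Set
$$N_0=\max\{1,H'/d,x'/d\},\qquad n_0=H'/N_0,\qquad \ell_0=x'/N_0 .$$
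For each of the three possible values of $N_0$, we have $n_0,\ell_0\in[1,d]$ and $n_0\ell_0\ge d$. Consequently
$$m_0=\sqrt{\ell_0d/n_0}\ge1,\qquad \nu_0=\sqrt{\ell_0n_0/d}\ge1 .$$
Let $N,n,m,\nu$ be the integer parts of $N_0,n_0,m_0,\nu_0$.

We have $\ell\le2m_0\nu_0=2\ell_0$ and $mn/\nu\le2m_0n_0/\nu_0=2d$. So the left side of (14) is at most $26d+3\le D$. Also $2nN\le H$ and $8\ell N\le16x$. Finally, $mn\ge m_0n_0/4\ge d/4>6$, so
$$N(mn-3)\ge\frac{N_0m_0n_0}{16}=\frac{\sqrt{H'x'd}}{16}\gtrsim\min\{xD,\sqrt{HxD}\}.$$
Add zero heads if necessary and apply Lemmas S1 and S2. This proves the first two lower bounds in (4). □

## E The High-Score Construction

Let $x\ge HD$ and $D\ge800$. We simplify the square-envelope pair of [A] and place $\lfloor H/2\rfloor$ copies along the path.

**An ideal pair.** Put
$$G_0=\min\Big\{G,\frac D{120\delta}\Big\},\qquad \alpha=\min\Big\{1,\frac D{4G_0}\Big\}\ge30\delta,\qquad \omega=\frac13\log\frac\alpha{10\delta}>\frac13 .$$
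On the core $I=[2D,2De^{G_0}]$, define
$$A=\sqrt\delta\,\Big(\frac z{2D}\Big)^{-\alpha}\in[\delta^{3/4},\delta^{1/2}],\qquad \chi=\cos(\omega\log z),\qquad P=A(1+10\delta\chi).$$
Use the denominators $Q_1=A$ and $Q_2=P+A^2$, with head maps $1$ and $-1$. Then $Q_2=A(1+\xi)$, where $\xi=A+10\delta\chi\in(0,2\sqrt\delta)$, and
$$A(y-1)=10\delta\chi-\frac{\xi^2}{1+\xi}.$$
Gains in $[1-2\delta,1+2\delta]$ change $Ay$ by at most $4\delta$. For all such gains, $|A(y_t-1)-10\delta\chi|\le8\delta$, and so
$$y_t\ge1+2\delta\ \text{ where }\chi=1,\qquad 0\le y_t\le1-2\delta\ \text{ where }\chi=-1. \tag{15}$$

This gives at least $\omega G_0/\pi-2$ transitions. If $\alpha=1$, then $3\omega=D-\log10$. Otherwise $G_0>D/4$ and $3\omega\ge\log\max\{3,D/(40\delta G)\}$. In both cases $\omega G_0>4\pi$ and $G_0\ge G/120$, and the count is
$$\gtrsim G\log\frac{eD}{\delta G}. \tag{16}$$

**Positive measures with bounded slopes.** Euler's integral gives
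$$z^{-\alpha}(1+10\delta\chi)=\int_0^\infty e^{-pz}p^{\alpha-1}\Big[\frac1{\Gamma(\alpha)}+10\delta\operatorname{Re}\frac{p^{i\omega}}{\Gamma(\alpha+i\omega)}\Big]dp .$$
By the product formula for the gamma function,
$$\frac{\Gamma(\alpha)^2}{|\Gamma(\alpha+i\omega)|^2}=\prod_{n\ge0}\Big(1+\frac{\omega^2}{(n+\alpha)^2}\Big)\le\frac{1+\omega^2}{\alpha^2}\cdot\frac{\sinh\pi\omega}{\pi\omega}\le\frac{e^{6\omega}}{\alpha^2}=\frac1{(10\delta)^2}.$$
So the Laplace density of $P$ lies between zero and twice that of $A$.

Restrict both densities to $p\in[0,1]$, and call the resulting transforms $\tilde P$ and $\tilde A$. On $I$,
$$0\le1-\frac{\tilde A}A=\frac1{\Gamma(\alpha)}\int_z^\infty e^{-u}u^{\alpha-1}du\le e^{-z}\le\delta^2 .$$
Thus $\tilde Q_1=\tilde A$ and $\tilde Q_2=\tilde P+\tilde A^2$ satisfy $1-3\delta^2\le\tilde Q_i/Q_i\le1$ on $I$. Both are transforms of finite positive measures with slopes in $[-2,0]$.

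**Replication.** Write $I=[a,b]$, and multiply each $\tilde Q_i$ by
$$1+\delta^2\big(e^{3(a-z)}+e^{3(z-b)}\big).$$
The slopes now lie in $[-5,3]$. On $I$, this factor lies in $[1,1+2\delta^2]$. Gains in $[1-\delta,1+\delta]$ for the new pair therefore act as gains in $[1-2\delta,1+2\delta]$ for the ideal pair, and (15) still holds.

At distance $s$ from $I$, we have $\tilde Q_i\ge\delta e^{-2s}$, so each new amplitude is at most $\delta^{-3}e^{-s}$. Place $\lfloor H/2\rfloor$ translates with gaps of $5D$ between their cores. On any core, the other copies contribute at most
$$4(1+\delta)\delta^{-3}\sum_{i\ge1}\delta^{5i}\le5\delta^2<2\delta,$$
so all labels survive. The score product is at most
$$5\cdot\tfrac H2\,(2De^G+5D)\le10HDe^G\le28x .$$
Multiplying (16) by $\lfloor H/2\rfloor$ and applying Lemmas S1 and S2 proves the third lower bound in (4). This completes the proof of Theorem 4. □
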